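# Minimax Covariance Estimation from Heavy-Tailed Samples Mixed by an Unknown Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cui and Liu showed that $O(n)$ correlated sub-Gaussian samples suffice to estimate an $n\times n$ covariance matrix when the correlation pattern is normalized and bounded. They asked about heavy tails and about other estimators. We study both questions for $m$ real samples with bounded marginal kurtosis, assuming that the correlation pattern is known and nonsingular but the linear map producing it is unknown. The error is relative, in spectral norm, at failure probability $e^{-\delta}$ with $\delta\ge6$. For circular filters, with $m$ divisible by four, the minimax error has order
$$\min\Big\{1,\ \frac{ne^{\delta/2}}{\sqrt m},\ \Big(\frac{n+\delta}{m}\Big)^{1/4}\Big\}.$$
For linear filters of unrestricted length, and any pattern generated by a spectral density bounded above and away from zero, every estimator needs $\Omega(n^2/\log n)$ samples for a small constant error, and $O(n^2)$ suffice. For arbitrary square mixing matrices the order is exactly $n^2$. All these lower bounds hold even for uncorrelated samples.

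## I. Introduction

A covariance matrix must often be estimated from data that have passed through a channel. Let $x_1,\dots,x_M$ be independent copies of a centered vector $x\in\mathbb R^n$ with positive definite covariance $\Sigma$. We observe
$$Y=[y_1,\dots,y_m]=X\Lambda,\qquad X=[x_1,\dots,x_M],\quad \Lambda\in\mathbb R^{M\times m}.\tag{1}$$
The matrix $T=\Lambda^\top\Lambda$ is the correlation pattern, since $\mathbb E y_sy_t^\top=T_{st}\Sigma$. The sample covariance is $XBX^\top/m$, where $B=\Lambda\Lambda^\top$ has the same nonzero eigenvalues as $T$.

Cui, Zhang and Liu [2] analyzed this estimator for Gaussian $x$, and Zhang, Cui and Liu [1] treated sub-Gaussian $x$. If $\operatorname{tr}B=m$, $\|B\|=O(1)$ and $m\ge n+\delta$, its relative error is $O(\sqrt{(n+\delta)/m})$ with probability $1-2e^{-\delta}$. This is the rate for independent samples, and no knowledge of $\Lambda$ is needed. The conclusion of [1] proposes extensions to heavy tails and to other estimators.

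For independent samples these extensions succeed. Following Catoni [3] and Mendelson and Zhivotovskiy [4], the papers [5], [6] attain the same rate under a fourth moment condition. For dependent heavy-tailed samples, the guarantees known to us assume that the dependence decays with the lag [7]–[9]. A condition on $B$ gives no such decay, because uncorrelated linear processes can be dependent [10].

This paper shows that under a fourth moment condition no estimator recovers the rate of [1], even when $T$ is known. The loss depends on the type of mixing.

- **Circular filters.** $O(n)$ samples still suffice, but a fourth root replaces the square root in the error. We prove a lower bound for all $m$ and match it, without logarithmic factors, when $4\mid m$.
- **Linear filters.** For every well-conditioned stationary pattern, a filter of length $O(m\log m)$ can disguise an outlier as Gaussian signal. No estimator then improves on the worst-case error of the sample covariance by more than a factor $O(\sqrt{\log m})$.
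- **Arbitrary mixing.** The whitened sample covariance is minimax up to a constant. Moreover, the sample size $O(n)$ is lost as soon as the ratio of the allowed moments to the Gaussian moments tends to infinity.

Section II contains the preliminaries. Section III states two results about hiding and removing outliers. Section IV derives the minimax bounds, and Section V concludes. The longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbol $\circ$ is the entrywise product. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend at most on the parameters $K$ and $\beta$ below.

## II. Preliminaries

### A. Definitions

**Definition 1 (Bounded kurtosis).** Fix $K\ge2$. The class $\mathcal P(K)$ consists of the centered laws on $\mathbb R^n$ with positive definite covariance such that
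$$\|\langle x,u\rangle\|_{L^4}\le K\|\langle x,u\rangle\|_{L^2}\quad\text{for all }u\in\mathbb R^n.$$

**Definition 2 (Mixing classes).** Let $T\in\mathbb R^{m\times m}$ be positive definite. Among the real matrices with $\Lambda^\top\Lambda=T$:

- $\mathcal L_{\rm circ}(T)$ contains the $m\times m$ circulant ones;
- $\mathcal L_{\rm lin}(T)$ contains those representing a filter $y_t=\sum_{k\ge0}h_kx_{t-k}$, $1\le t\le m$, with finitely many nonzero taps and an i.i.d. input;
- $\mathcal L_{\rm all}(T)$ contains all $m\times m$ ones.

**Definition 3 (Minimax error).** $R_\delta(\mathcal L)$ is the infimum of the numbers $r$ for which some estimator $\hat\Sigma(Y)$ satisfies
$$\mathbb P\big(\|\hat\Sigma-\Sigma\|>r\|\Sigma\|\big)\le e^{-\delta}$$
for every law in $\mathcal P(K)$ and every $\Lambda\in\mathcal L$.

The estimator may use $T$, $K$ and $\delta$. The choice $\hat\Sigma=0$ gives $R_\delta\le1$.

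### B. Useful facts

Besides standard results on nets, packings, Gaussian singular values and Bernstein's inequality [11], we use the following.

**Fact 1 ([12, Theorem 2]).** Let $Z$ be a real function of independent random signs, and let $Z^{(t)}$ be its value after sign $t$ is flipped. For $r\ge2$,
$$\|(Z-\mathbb EZ)_+\|_{L^r}\le C\sqrt r\,\Big\|\Big(\sum_t(Z-Z^{(t)})_+^2\Big)^{1/2}\Big\|_{L^r}.$$

**Fact 2 ([13, Theorem 6.2.1]).** A family of $S$ real polynomials of degree at most two in $k$ variables, where $S\ge k\ge2$, has at most $(100S/k)^k$ sign patterns in $\{-,0,+\}^S$.

**Fact 3 (from [14, Lemma 1]).** If $g$ is standard Gaussian and $H\succeq0$, then $g^\top Hg\le2\operatorname{tr}H+3r\|H\|$ with probability at least $1-e^{-r}$.

### C. Related results

The next two results serve only for comparison.

**Proposition 1 ([1, Corollary 1]).** Suppose that $\|\langle x,u\rangle\|_{\psi_2}\le K\|\langle x,u\rangle\|_{L^2}$ for all $u$, and that $M=\operatorname{tr}B=m$. With probability at least $1-2e^{-\delta}$,
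$$\|XBX^\top/m-\Sigma\|\le C\,\frac{\sqrt{n+\delta}\,\|B\|_F+(n+\delta)\|B\|}{m}\,\|\Sigma\|.$$

**Proposition 2 ([5, Theorem 1]).** Given $m\ge C(n+\delta)$ independent samples from a law in $\mathcal P(K)$, some estimator has error at most $C\sqrt{(n+\delta)/m}\,\|\Sigma\|$ with probability at least $1-e^{-\delta}$.

Proposition 2 also covers (1) when $\Lambda$ is known and invertible.

## III. Outliers Observed Through Unknown Mixing

We first give conditions under which one outlier cannot be told apart from a change of covariance. Let $\mathcal L$ be a class from Definition 2. Choose three independent objects:

- a random $\Lambda\in\mathcal L$ with a fixed number $M$ of rows;
- an index $\iota$, uniform on a fixed set of at least $M/4$ rows;
- a random amplitude $\eta\in[0,1]$.

For a number $\nu>0$, put
$$a=\nu^{-1/2}\eta\,\Lambda^\top e_\iota\in\mathbb R^m.$$
This is the normalized time profile of an outlier at position $\iota$.

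**Theorem 1 (Hiding an outlier).** Let $\delta\ge6$ and $0<\varepsilon\le1$. Put $q=200e^{-\delta}/M$ and $A^2=\varepsilon/(n\nu)$, and assume $qA^2\le1$. Consider the laws of
$$x=\Gamma^{1/2}g+A\xi\eta g',\qquad I\preceq\Gamma\preceq5I,\tag{2}$$
where $g,g'\sim N(0,I_n)$, $\xi\sim\mathrm{Bernoulli}(q)$ and $\eta$ are independent. Suppose that one of the following holds.

(a) The law of $a$ is within total variation distance $1/4$ of $N(0,T)$.

(b) $T=I$, $|a|^2=m$, $\mathbb Ee^{\langle a,z\rangle}\le e^{|z|^2/2}$ for all $z$, and $m\varepsilon^4\le c(n+\delta)$ for a small absolute constant $c$.

Then for every estimator there are a law (2) and a fixed $\Lambda\in\mathcal L$ with
$$\mathbb P\big(\|\hat\Sigma-\Sigma\|>\varepsilon\|\Sigma\|/600\big)>e^{-\delta}.$$

*Proof.* See Appendix A. ∎

The second result removes outliers using Fourier magnitudes alone. Let $N=2J$, identify $\mathbb C$ with $\mathbb R^2$, and define $U:\mathbb R^N\to(\mathbb R^2)^J$ by
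$$(Ux)_j=J^{-1/2}\sum_{t=0}^{N-1}x_te^{i\alpha_jt},\qquad\alpha_j=\frac{(2j-1)\pi}{N},\quad1\le j\le J.$$
This map is orthogonal, because $\sum_j\cos(\alpha_jd)=0$ for integers $0<|d|<N$.

**Theorem 2 (Variance from Fourier magnitudes).** Let $x_0,\dots,x_{N-1}$ be i.i.d. symmetric real variables with variance $\sigma^2>0$ and fourth moment at most $K^4\sigma^4$. Let $k$ be an integer with $\max\{2,\log N\}\le k\le cN$. There is an estimator $\hat\sigma$, depending only on $k$, $K$ and $(|(Ux)_j|)_{j\le J}$, such that
$$|\hat\sigma^2-\sigma^2|\le C(k/N)^{1/4}\sigma^2$$
with probability at least $1-Ce^{-k}$.

*Proof.* See Appendix C. ∎

**Remark 1.** An outlier of energy $\varepsilon m$ adds a term of modulus $\sqrt\varepsilon$ to every normalized Fourier coefficient. When the phases are unknown, this term matches a Gaussian of the same energy in its first three moments. The fourth moments differ by order $\varepsilon^2$, which accounts for the fourth root.

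**Remark 2 (Related techniques).** Theorem 1 uses the second moment method for mixtures [15]. Hiding a direction by matching Gaussian moments appears in [16], and fourth-root rates are familiar from singular mixture models [17]. Variance estimation with a sparse nuisance vector is studied in [18], where the coordinates are observed directly. Lemma 2 below follows the idea of iterating a gradient inequality [19].

## IV. Covariance Estimation from Correlated Heavy-Tailed Samples

### A. Minimax bounds

Two calculations are common to all three classes.

First, suppose that $\Sigma=I$ and $B$ is symmetric. The matrices $x_sx_s^\top-I$ and $x_sx_t^\top+x_tx_s^\top$, $s<t$, are mutually orthogonal in $L^2$. Since $\mathbb E|x|^4\le K^4n^2$,
$$\mathbb E\|XBX^\top-(\operatorname{tr}B)I\|_F^2\le K^4n^2\sum_sB_{ss}^2+(n^2+n)\sum_{s\ne t}B_{st}^2\le K^4n^2\|B\|_F^2.$$
Apply this to $\Sigma^{-1/2}X$ and the rank-$m$ projection $\Lambda T^{-1}\Lambda^\top$. By Markov's inequality, the estimator $YT^{-1}Y^\top/m$ gives
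$$R_\delta(\mathcal L)\le K^2ne^{\delta/2}/\sqrt m.\tag{3}$$
If the eigenvalues of $T$ lie in $[1/\beta,\beta]$, the unwhitened estimator $YY^\top/\operatorname{tr}T$ satisfies the same bound multiplied by $\beta^2$.

Second, for a unit vector $u$, the marginal of (2) is conditionally Gaussian with variance $u^\top\Gamma u+A^2\xi\eta^2\ge1$. Hence
$$\mathbb E\langle x,u\rangle^4\le3(1+qA^4)\big(\mathbb E\langle x,u\rangle^2\big)^2.$$
Thus $qA^4\le1$ places the laws (2) in $\mathcal P(2)$, and it also implies $qA^2\le1$. This condition is equivalent to
$$\varepsilon\le n\nu\sqrt{Me^\delta/200}.\tag{4}$$

**Theorem 3 (Circular filters).** Let $T$ be a positive definite circulant matrix and let $\delta\ge6$. Put
$$r_*=\min\Big\{1,\ \frac{ne^{\delta/2}}{\sqrt m},\ \Big(\frac{n+\delta}m\Big)^{1/4}\Big\}.$$
Then $R_\delta(\mathcal L_{\rm circ}(T))\ge cr_*$. If $4\mid m$, then also $R_\delta(\mathcal L_{\rm circ}(T))\le Cr_*$. The constants do not depend on $T$.

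*Proof.* Multiplication by $T^{-1/2}$ reduces the problem to $T=I$.

**1) Lower bound.** Take $\Lambda$ uniform in the group of orthogonal circulant matrices and $\iota$ uniform on all rows. Let $\eta=1$ and $\nu=1/m$, so that $|a|^2=m$.

In the real Fourier basis, $a$ has independent blocks. Each conjugate pair of frequencies gives a uniform point on the circle of radius $\sqrt2$, and each real frequency gives a random sign. Both kinds of block have moment generating function at most $e^{|z|^2/2}$. Therefore (4) and Theorem 1(b) apply with $\varepsilon=cr_*$.

**2) Upper bound.** Put $N=m/2$ and index the samples from zero. For a unit vector $u$, the variables
$$x^u_t=\langle x_t-x_{t+N},u\rangle/\sqrt2,\qquad0\le t<N,$$
are i.i.d. and symmetric. They have variance $u^\top\Sigma u$ and kurtosis at most $(K^4+3)/2\le K^4$.

An orthogonal circulant matrix preserves Fourier magnitudes, and $e^{i\alpha_jN}=-1$. Hence the quantities
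$$|(Ux^u)_j|=N^{-1/2}\Big|\sum_{t=0}^{m-1}\langle y_t,u\rangle e^{i\alpha_jt}\Big|$$
are observed.

Take $k=\lceil C(n+\delta+\log m)\rceil$. If $k\le cN$, apply Theorem 2 to every $u$ in a $1/4$-net $\mathcal N$ of the sphere with at most $9^n$ points. Choose a symmetric $\hat\Sigma$ minimizing $\max_{u\in\mathcal N}|u^\top\hat\Sigma u-\hat\sigma_u^2|$. With probability at least $1-e^{-\delta}$,
$$\|\hat\Sigma-\Sigma\|\le2\max_{u\in\mathcal N}|u^\top(\hat\Sigma-\Sigma)u|\le C(k/m)^{1/4}\|\Sigma\|.$$
If $k>cN$, the estimator $0$ satisfies the same bound.

When $n+\delta\ge\frac14\log m$, we have $k\le C(n+\delta)$. Otherwise $ne^{\delta/2}\le e^{n+\delta}\le m^{1/4}$, and (3) gives $R_\delta\le Cm^{-1/4}$. In both cases $R_\delta\le C((n+\delta)/m)^{1/4}$. Combining this with (3) and $R_\delta\le1$ finishes the proof. ∎

For linear filters we assume that
$$T_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{i(s-t)\omega}\,d\omega,\qquad f\text{ even},\quad\frac1\beta\le f\le\beta.\tag{5}$$

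**Lemma 1.** Assume (5) and $m\ge2$. The class $\mathcal L_{\rm lin}(T)$ admits a choice of $\Lambda$ and $\iota$ that satisfies condition (a) of Theorem 1, with $\eta=1$, $M\le Cm\log m$ and $\nu\ge c/M$.

*Proof.* See Appendix B. ∎

**Theorem 4 (Linear filters).** Assume (5), $m\ge2$ and $\delta\ge6$. Then
$$c\min\Big\{1,\frac{ne^{\delta/2}}{\sqrt{m\log m}}\Big\}\le R_\delta(\mathcal L_{\rm lin}(T))\le C\min\Big\{1,\frac{ne^{\delta/2}}{\sqrt m}\Big\}.$$
The lower bound needs only filters of length at most $Cm\log m$.

*Proof.* The lower bound follows from Lemma 1, (4) and Theorem 1(a). The upper bound is (3). ∎

**Theorem 5 (Arbitrary mixing).** For every positive definite $T$ and every $\delta\ge6$,
$$c\min\{1,ne^{\delta/2}/\sqrt m\}\le R_\delta(\mathcal L_{\rm all}(T))\le C\min\{1,ne^{\delta/2}/\sqrt m\}.$$

*Proof.* Reduce to $T=I$. Take $\Lambda$ Haar orthogonal and $\iota$ uniform on all rows. Let $\nu=1/(16m)$ and $\eta=\min\{\chi_m/(4\sqrt m),1\}$, where $\chi_m$ is a chi variable with $m$ degrees of freedom. Then $a$ coincides with a standard Gaussian vector outside an event of probability at most $1/16$. Now apply (4), Theorem 1(a) and (3). ∎

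Higher moments do not restore the sample size $O(n)$ in the last two classes.

**Corollary 1.** In each of the following settings, no estimator has relative error at most $1/600$ with probability at least $1-e^{-6}$ uniformly over the stated centered laws and mixing matrices.

(i) Fix $C_0>0$ and a function $h(p)\ge1$ tending to infinity. Let $n$ be sufficiently large and $m\le C_0n$. The mixing class is $\mathcal L_{\rm all}(I)$, and the laws satisfy $\|\langle x,u\rangle\|_{L^p}\le2\sqrt p\,h(p)\|\langle x,u\rangle\|_{L^2}$ for all $u$ and all $p\ge2$.

(ii) Fix $p>2$ and assume (5). Let $m\ge2$ and $m\log m\le c(p,\beta)\,n^{p/(p-2)}$. The mixing class is $\mathcal L_{\rm lin}(T)$, and the laws satisfy $\|\langle x,u\rangle\|_{L^p}\le2\sqrt p\,\|\langle x,u\rangle\|_{L^2}$ for all $u$.

*Proof.* Use Theorem 1(a) with $\varepsilon=1$ and $\delta=6$. The laws (2) satisfy
$$\|\langle x,u\rangle\|_{L^p}\le\sqrt p\,(1+Aq^{1/p})\|\langle x,u\rangle\|_{L^2}.$$

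For (i), the construction in Theorem 5 has $A^2\le16C_0$ and $qA^2\le8/n$. Choose $p_0$ such that $h(p)\ge4\sqrt{C_0}\ge A$ for $p\ge p_0$. For $2\le p\le p_0$ and large $n$, we have $qA^p\le8A^{p-2}/n\le1$. Thus $Aq^{1/p}\le h(p)$ for all $p\ge2$.

For (ii), Lemma 1 gives $qA^p\le M^{-1}(CM/n)^{p/2}\le1$, which also implies $qA^2\le1$. ∎

### B. Examples

**Example 1 (Uncorrelated samples).** Let $T=I$. Then $\operatorname{tr}B=m$, $\|B\|_F=\sqrt m$ and $\|B\|=1$, exactly as for independent samples. For fixed $K$ and $\delta\ge6$, the sample size needed for a small relative error $\varepsilon$ over $\mathcal P(K)$ has the following order.

| Mixing | Sample size |
|---|---|
| Known and invertible [5] | $n/\varepsilon^2$ |
| Unknown circular filter, $4\mid m$ | $\min\{n/\varepsilon^4,\ n^2/\varepsilon^2\}$ |
| Unknown linear filter | between $n^2/(\varepsilon^2\log(n/\varepsilon))$ and $n^2/\varepsilon^2$ |
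| Unknown orthogonal matrix | $n^2/\varepsilon^2$ |

**Example 2 (Exponentially decaying correlations).** The pattern $T_{st}=\omega^{|s-t|}$, with real $|\omega|<1$, is considered in [1, Example 2]. It satisfies (5) with $\beta=(1+|\omega|)/(1-|\omega|)$. For sub-Gaussian inputs, $O(n)$ samples suffice. For inputs in $\mathcal P(K)$ and an unknown linear filter with exactly these correlations, every estimator needs $\Omega(n^2/\log n)$ samples to reach a small constant error.

## V. Conclusion and Future Work

For sub-Gaussian samples, the correlation pattern alone gives a guarantee at the independent-sample rate. Under bounded kurtosis the same pattern admits different minimax rates. An unknown circular filter leads to a fourth-root rate, while an unknown linear filter raises the sample size from $n$ to nearly $n^2$.

Three questions remain open. We have not closed the gap of $\sqrt{\log m}$ in Theorem 4. The upper bound in Theorem 3 uses $4\mid m$ to symmetrize the input. Its estimator also searches over sparse vectors, and we do not know whether an efficient procedure attains the same rate.

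## Appendix A: Proof of Theorem 1

Suppose that some estimator violates the conclusion. The covariance of (2) is $\Sigma_\Gamma=\Gamma+qA^2(\mathbb E\eta^2)I$, which has norm at most $6$. Thus the set
$$\mathcal A_\Gamma=\{Y:\|\hat\Sigma(Y)-\Sigma_\Gamma\|\le\varepsilon/100\}$$
has probability at least $1-e^{-\delta}$ under (2). This remains true after averaging over $\Lambda$. Two such sets are disjoint whenever $\|\Gamma-\Gamma'\|>\varepsilon/50$.

**1) Conditioning.** Let $G$ be an $n\times m$ standard Gaussian matrix independent of $a$. Write $N_\Gamma$ for the law of $\Gamma^{1/2}GT^{1/2}$, and $Q_{\Gamma,v}$ for the law of $\Gamma^{1/2}GT^{1/2}+va^\top$. The first term of (2) contributes to $Y$ a matrix with law $N_\Gamma$ for every $\Lambda$. This matrix is therefore independent of $\Lambda$.

Since $qM\le1/2$, all the $\xi_t$ vanish with probability at least $1/2$. With probability at least $qM/8=25e^{-\delta}$, exactly one is nonzero and its index lies in the range of $\iota$. Conditioning on these two events gives
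$$N_\Gamma(\mathcal A_\Gamma^c)\le2e^{-\delta},\qquad\mathbb E_vQ_{\Gamma,v}(\mathcal A_\Gamma^c)\le\frac1{25},\qquad v\sim N\Big(0,\frac\varepsilon nI\Big).\tag{6}$$

**2) Two hypotheses.** Markov's inequality gives $\mathbb P(|v|^2>4\varepsilon)\le1/4$. Chernoff's bound gives $\mathbb P(|v|^2<\varepsilon/10)\le(0.1e^{0.9})^{n/2}\le1/2$. By (6) and disjointness, some $v$ with $\varepsilon/10\le|v|^2\le4\varepsilon$ satisfies
$$Q_{I,v}(\mathcal A_I)\ge\frac{21}{25},\qquad N_{I+vv^\top}(\mathcal A_I)\le2e^{-\delta}.\tag{7}$$
If $a\sim N(0,T)$, these two laws are equal. Under (a) they are therefore within total variation distance $1/4$, which contradicts (7).

**3) A second moment bound.** Assume (b). We claim that for $\Gamma\succeq I$, $|v|^2\le4\varepsilon$ and every measurable set $\mathcal A$,
$$Q_{\Gamma,v}(\mathcal A)^2\le e^{Cm\varepsilon^4}N_{\Gamma+vv^\top}(\mathcal A).\tag{8}$$

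Multiply the data by $\Gamma^{-1/2}$ and rotate, so that the two laws differ in only one row. Put $\kappa=v^\top\Gamma^{-1}v$ and $\rho=\kappa/(1+\kappa)\le\min\{4\varepsilon,4/5\}$. After rescaling, that row has law $\mathbb E_aN(\sqrt\rho\,a,(1-\rho)I)$ under the first law and $N(0,I)$ under the second.

Let $a'$ be an independent copy of $a$. Gaussian integration and $|a|^2=m$ show that the second moment of the likelihood ratio equals
$$(1-\rho^2)^{-m/2}\,\mathbb E\exp\Big(\frac{\rho\langle a,a'\rangle-m\rho^2}{1-\rho^2}\Big).$$
By (b), its logarithm is at most
$$\frac m2\Big[-\log(1-\rho^2)-\frac{2\rho^2}{1-\rho^2}+\frac{\rho^2}{(1-\rho^2)^2}\Big]\le Cm\rho^4,$$
because the terms of order $\rho^2$ cancel. Cauchy–Schwarz proves (8).

Let $n_0$ be a large absolute constant. If $n\le n_0\delta$ and $c$ is small, then (7) and (8) give $(21/25)^2\le2e^{-\delta/2}$, which is false.

**4) Many hypotheses.** Suppose that $n>n_0\delta$, and put $d=\lfloor n/4\rfloor$. Choose a set $\Theta$ of at least $e^{c_1n}$ unit vectors in $\mathbb R^d$ whose pairwise inner products have modulus at most $1/2$. Here $c_1>0$ is absolute.

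Let $V\in\mathbb R^{n\times d}$ have independent $N(0,\varepsilon/n)$ entries, and set
$$\Gamma_\theta=I+V(I-\theta\theta^\top)V^\top,\qquad v_\theta=V\theta.$$
For each $\theta$, the vector $v_\theta\sim N(0,\varepsilon I/n)$ is independent of $\Gamma_\theta$.

With probability at least $1/2$, all singular values of $V$ lie in $[\sqrt\varepsilon/4,2\sqrt\varepsilon]$. On this event $\Gamma_\theta\preceq5I$ and $|v_\theta|^2\le4\varepsilon$ for all $\theta$. Apply (6) conditionally on $\Gamma_\theta$ whenever $\Gamma_\theta\preceq5I$, and average over $\theta$. We find a matrix $V$ in this event such that
$$\frac1{|\Theta|}\sum_\theta Q_{\Gamma_\theta,v_\theta}(\mathcal A_{\Gamma_\theta})\ge\frac{23}{25}.$$

For $\theta\ne\theta'$, we have $\|\Gamma_\theta-\Gamma_{\theta'}\|\ge(\varepsilon/16)\sqrt{3/4}>\varepsilon/50$. The sets $\mathcal A_{\Gamma_\theta}$ are therefore disjoint. Also, $\Gamma_\theta+v_\theta v_\theta^\top=I+VV^\top$ does not depend on $\theta$. Summing (8) and using Jensen's inequality gives
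$$(23/25)^2\le e^{Cm\varepsilon^4-c_1n}.$$
Since $m\varepsilon^4\le2cn$, this is false for small $c$ and large $n_0$. ∎

## Appendix B: Proof of Lemma 1

The filter consists of a Gaussian segment followed by a second segment that corrects its autocorrelations. This is the power-complementary completion used for filter banks [20].

Let $F_\ell$ be the Fejér kernel, with Fourier coefficients $(1-|k|/\ell)_+$. Convolutions use normalized measure. Put
$$L=\lceil2\beta^2\rceil,\qquad\ell=Lm,\qquad M_0=\lceil\ell\log(28\ell)\rceil\ge4\ell,\qquad\nu=\frac1{20\beta^2M_0}.$$

**1) The Gaussian segment.** Let $b\in\mathbb R^{M_0}$ be a segment of the centered stationary Gaussian process with spectral density $\nu f$. Its covariance is at most $\nu\beta I$. With $\hat b(\omega)=\sum_kb_ke^{ik\omega}$, we have
$$(F_\ell*|\hat b|^2)(\omega)=b^\top H_\omega b,\qquad(H_\omega)_{st}=(1-|s-t|/\ell)_+\cos((s-t)\omega).$$
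Here $H_\omega\succeq0$, $\operatorname{tr}H_\omega=M_0$ and $\|H_\omega\|\le\ell$.

Apply Fact 3 with $r=\log(28\ell)$ at $7\ell$ equally spaced frequencies. With probability at least $3/4$, all these values are at most $5\nu\beta M_0$. By Bernstein's derivative inequality, the supremum of a trigonometric polynomial of degree less than $\ell$ is at most twice its maximum modulus on this grid. Hence
$$F_\ell*|\hat b|^2\le\frac1{2\beta}\quad\text{everywhere}\tag{9}$$
with probability at least $3/4$. Condition $b$ on (9). This changes its law by at most $1/4$ in total variation.

**2) Completion.** Define
$$p=\frac{LF_\ell-F_m}{L-1}*(f-|\hat b|^2).$$
This is an even real trigonometric polynomial of degree less than $\ell$. Its Fourier coefficients of order $|k|<m$ equal those of $f-|\hat b|^2$. By (9),
$$(L-1)p\ge L/\beta-L/(2\beta)-\beta\ge0.$$
The Fejér–Riesz theorem gives a real vector $b'\in\mathbb R^\ell$ with $p=|\hat b'|^2$.

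Let the filter consist of $b$, then $m$ zeros, then $b'$. At lags below $m$ the two segments do not interact, so their autocorrelations add up to the Fourier coefficients of $f$. Thus $\Lambda^\top\Lambda=T$.

**3) The rows.** The rows of $\Lambda$ are the windows of $m$ consecutive taps of the zero-padded filter. There are $M=M_0+2m+\ell-1\le2M_0$ of them, and $M_0-m+1\ge M/4$ lie inside $b$. Choose $\iota$ uniformly among the latter. Before conditioning, each such row has law $N(0,\nu T)$. This proves condition (a). ∎

## Appendix C: Proof of Theorem 2

Write $\operatorname{av}$ for the average over $1\le j\le J$, and let $\gamma\sim N(0,I_2)$. We need the following concentration inequality.

**Lemma 2.** Let $a\ge1$, and let $b\in\mathbb R^N$ satisfy
$$N^{-1}\sum_tb_t^2=\tau^2,\qquad N^{-1}\sum_tb_t^4\le\kappa,\qquad\max_t|b_t|\le a.$$
Put $\zeta=U(\rho\circ b)$, where $\rho$ is a vector of independent random signs. Let $f_j:\mathbb R^2\to\mathbb R$ have derivatives of orders one to four bounded in norm by $L_j$. Set
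$$Z=\operatorname{av}\big[f_j(\zeta_j)-\mathbb Ef_j(\tau\gamma)\big],\qquad L^2=\operatorname{av}L_j^2,\qquad G^2=\operatorname{av}|\mathbb E\nabla f_j(\tau\gamma)|^2.$$
For $r\ge2$, each of the following holds with probability at least $1-e^{-r}$, where $C$ depends only on $\kappa$:
$$|Z|\le CLa\sqrt{r/N};\tag{10}$$
$$|Z|\le C\big(\sqrt{r/N}+a^2r/N+aG\sqrt{r/N}\big),\quad\text{provided all }L_j\le1.\tag{11}$$

*Proof.* See Appendix D. ∎

Put $\vartheta=k/N$ and $\varepsilon=D\vartheta^{1/4}$. The constant $D\ge1$ will be large. No constant $c$ or $C$ in Steps 1–7 depends on $D$. Once $D$ is fixed, the hypothesis of the theorem lets us assume that $\vartheta$ and $\varepsilon$ are sufficiently small.

**1) Test functions.** There is a bounded radial function $\phi:\mathbb R^2\to\mathbb C$ with compactly supported Fourier transform such that
$$|\nabla\phi(w)|\ge\tfrac12\min\{|w|,1\}.\tag{12}$$

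To construct it, start from $\exp(i\sqrt{1+|w|^2})$. All its derivatives are bounded, and its gradient has norm at least $\min\{|w|,1\}/\sqrt2$. Convolve it with a radial Schwartz approximate identity whose Fourier transform has compact support. We can arrange that the first and second derivatives change by at most $1/5$. The change in the gradient vanishes at the origin, so it is at most $\min\{|w|,1\}/5$. This gives (12).

Let $\chi$ be a smooth, compactly supported radial function equal to one near a ball containing the spectra of $\phi$ and $|\phi|^2$. For real $t$, let $P_t$ be the Fourier multiplier $\chi(\omega)e^{-t|\omega|^2/2}$. It acts by convolution with a real radial Schwartz function. For bounded $u$ with spectrum in that ball,
$$P_sP_tu=P_{s+t}u,\qquad\partial_tP_tu=\tfrac12\Delta P_tu,\qquad P_tu(w)=\mathbb Eu(w+\sqrt t\gamma)\quad(t\ge0).$$
Each derivative of $P_tu$ is bounded, uniformly for bounded $t$.

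For $v\in\mathbb C$, define the real radial function $\ell(\cdot,v)=P_{-1}(|\phi-v|^2)$. Then
$$\mathbb E\,\ell(w+\sqrt{1+t}\,\gamma,v)=P_t(|\phi-v|^2)(w),\qquad t\ge-1.\tag{13}$$
We also use the Gaussian identity
$$\mathbb Ee^{-|w+\tau\gamma|^2/2}=\frac1{1+\tau^2}\exp\Big(-\frac{|w|^2}{2(1+\tau^2)}\Big).\tag{14}$$
When the noise variance is at least one, (13) is nonnegative and (14) is at most $1/2$. The estimator looks for the first scale at which one of these properties fails.

**2) The estimator.** Let $z=Ux$, and let $\mathcal H$ be the cone of vectors $Uh$ for which $h$ has at most $k$ nonzero entries. Call $w\in\mathcal H$ *admissible at scale* $s>0$ if
$$\operatorname{av}(|z_j|/s-|w_j|)^2\le4.$$
Call $s$ *rejected* if there is an admissible $w$ for which
$$\operatorname{av}\ell(z_j/s,\phi(w_j))\le-\varepsilon^2\qquad\text{or}\qquad\operatorname{av}e^{-|z_j|^2/(2s^2)}\ge\tfrac12+\varepsilon.\tag{15}$$
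Let $\hat\sigma$ be the infimum of the rejected scales in the grid $\{(1+\varepsilon)^{i/2}:i\in\mathbb Z\}$, or zero if there are none. This definition uses only the magnitudes $|z_j|$.

For the analysis, rescale so that $\sigma=1$. This multiplies the grid by a fixed factor, which does not affect the argument.

**3) Truncation.** Put $a_1=\vartheta^{-1/8}$ and $a_2=(8K^4/\vartheta)^{1/4}$. For $i=1,2$, let
$$b_t^{(i)}=|x_t|\mathbf 1\{|x_t|\le a_i\},\qquad\tau_i^2=N^{-1}\sum_t(b_t^{(i)})^2.$$

More than $k$ entries exceed $a_2$ in modulus with probability at most $\binom Nk(\vartheta/8)^k\le e^{-k}$. Truncation changes the second moment by at most $K^4/a_i^2\le C\vartheta^{1/4}$. By Bernstein's inequality, the empirical second and fourth moments of $b^{(i)}$ deviate from their means by at most
$$C(\sqrt\vartheta+a_2^2\vartheta)\qquad\text{and}\qquad C(a_2^2\sqrt\vartheta+a_2^4\vartheta),$$
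except with probability $Ce^{-k}$.

So, with probability at least $1-Ce^{-k}$, at most $k$ entries exceed $a_2$ and
$$|\tau_i^2-1|\le C\vartheta^{1/4}\le\varepsilon/10,\qquad N^{-1}\sum_t(b^{(i)}_t)^4\le C.\tag{16}$$
Fix magnitudes with these properties. The signs remain independent and uniform.

Working *at level* $i$ means conditioning also on the signs of the entries exceeding $a_i$. Then
$$z/s=w^*+\zeta,$$
where $w^*$ is fixed and $\zeta$ is as in Lemma 2, with $b=b^{(i)}/s$ and $\tau=\tau_i/s$. Orthogonality gives $\operatorname{av}|\zeta_j|^2=2\tau^2$. If $s$ is bounded below by a constant, Lemma 2 applies with $\kappa=C$ and $a=Ca_i$.

**4) Discretization.** Fix such a scale and work at level 1. Every admissible vector belongs to the nonrandom set
$$\mathcal W=\{w\in\mathcal H:\operatorname{av}(|w_j|-|w^*_j|)^2\le(2+\sqrt2\tau)^2\}.$$
We claim that there is a subset $\mathcal W_0\subset\mathcal W$ with $\log|\mathcal W_0|\le Ck\log(1/\vartheta)$ such that every $w\in\mathcal W$ has some $w'\in\mathcal W_0$ with
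$$\operatorname{av}|\phi(w_j)-\phi(w'_j)|\le C\vartheta.\tag{17}$$

There are at most $(e/\vartheta)^k$ supports of size $k$. On each support, compare every $|w_j|$ with the nonnegative numbers among $|w^*_j|+i\vartheta$, for integers $|i|\le\vartheta^{-2}$. After squaring, these are sign conditions on quadratic polynomials in $k$ variables. By Fact 2 there are at most $(C\vartheta^{-3})^k$ patterns. Keep one member of $\mathcal W$ for each support and each pattern that occurs.

Suppose that $w,w'$ have the same pattern. Their moduli differ by at most $\vartheta$ at every $j$ where $\big||w_j|-|w^*_j|\big|\le1/(2\vartheta)$. The remaining indices form a fraction at most $C\vartheta^2$. Since $\phi$ is bounded, radial and Lipschitz, (17) follows.

Put
$$e_0=\vartheta^{3/8}\sqrt{\log(1/\vartheta)}.$$
Given one family $(f_j)$ for each member of $\mathcal W_0$, apply (10) with $r=Ck\log(1/\vartheta)$. With probability at least $1-e^{-2k}$, all these families satisfy
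$$|Z|\le CLe_0.\tag{18}$$

**5) Very small scales.** For $\tau\in[1/2,2]$ and all $w,v$,
$$\mathbb E|\phi(w+\tau\gamma)-v|^2\ge c_1>0.$$
Indeed, by (12), some point within distance one of $w$ has $|\nabla\phi|\ge1/2$. Since the second derivatives are bounded, there are two nearby discs of fixed radius on which the values of $\phi$ are a fixed distance apart. Each disc has probability bounded below.

Take $s=1$ and apply (18) to $f_j=|\phi(w^*_j+\cdot)-\phi(w_j)|^2$, for $w\in\mathcal W_0$. Together with (17), this gives $\operatorname{av}|\phi(z_j)-\phi(w_j)|^2\ge c_1/2$ for all $w$ admissible at scale one. As $\phi$ is radial and Lipschitz,
$$\operatorname{av}(|z_j|-|w_j|)^2\ge c_2$$
for these $w$, where we take $0<c_2\le1$. The same bound holds for inadmissible $w\in\mathcal H$ by definition.

If $w$ is admissible at any scale $s$, applying this bound to $sw$ gives $4s^2\ge c_2$. Hence no scale below $s_0=\sqrt{c_2}/2$ is rejected.

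**6) Other scales below the true one.** Fix a grid point with $s_0\le s\le\sqrt{1-\varepsilon}$, and work at level 1. By (16), $\tau^2=1+t$ with $0\le t\le C$.

By (14) and (10) with $r=2k$, the second average in (15) is at most $1/2+C\vartheta^{3/8}<1/2+\varepsilon$.

For the first average, put $v_j^*=P_t\phi(w_j^*)$ and $\psi=P_{-1}\phi$. Expanding the definition of $\ell$ gives
$$\ell(y,v)=\ell(y,v_j^*)+|v-v_j^*|^2-2\operatorname{Re}\big[\overline{(v-v_j^*)}\,(\psi(y)-v_j^*)\big].\tag{19}$$

The first term on the right does not depend on the candidate $w$. The functions $u_j=P_t(|\phi-v_j^*|^2)$ are nonnegative with bounded Hessians, so $|\nabla u_j|^2\le Cu_j$. Put $\bar u=\operatorname{av}u_j(w_j^*)$. By (13), the family $f_j=\ell(w_j^*+\cdot,v_j^*)$ has average Gaussian mean $\bar u$ and satisfies $G^2\le C\bar u$. After rescaling by a constant, (11) with $r=2k$ gives
$$\operatorname{av}\ell(z_j/s,v_j^*)\ge\bar u-C\big(\sqrt\vartheta+a_1^2\vartheta+a_1\sqrt{\bar u\vartheta}\big)\ge-C\sqrt\vartheta.$$

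Now let $w\in\mathcal W_0$, $v_j=\phi(w_j)$ and $d^2=\operatorname{av}|v_j-v_j^*|^2$. The last term of (19) has Gaussian mean zero, because $P_{1+t}\psi=P_t\phi$. Its family has $L\le Cd$. By (18), the last two terms of (19) therefore have average at least
$$d^2-Cde_0\ge-Ce_0^2.$$

The function $\ell$ is Lipschitz in its second argument on bounded sets. So (17) shows that every admissible $w$ satisfies
$$\operatorname{av}\ell(z_j/s,\phi(w_j))\ge-C(\sqrt\vartheta+e_0^2+\vartheta)\ge-C\sqrt\vartheta>-\varepsilon^2,$$
provided that $D$ is large enough.

Thus $s$ is rejected with probability at most $Ce^{-2k}$. There are at most $C/\varepsilon\le CN\le Ce^k$ such grid points. With probability at least $1-Ce^{-k}$, none is rejected.

**7) A rejected scale near the true one.** Work at level 2. Let $h$ consist of the entries of $x$ that exceed $a_2$ in modulus, and put
$$\mu=\operatorname{av}\min\{|(Uh)_j|^2,1\}.$$
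This number is fixed by the conditioning.

For any constant $\lambda\ge1$, the grid contains a scale with
$$\tau^2=1-t,\qquad\lambda\varepsilon\le t\le(\lambda+1)\varepsilon.$$
For small $\varepsilon$, (16) gives $1\le s^2\le1+C\lambda\varepsilon\le2$. The vector $w^*=Uh/s$ lies in $\mathcal H$, and it is admissible because $2\tau^2\le2$.

First take $\lambda=1$. The function $u_j=|\phi-\phi(w_j^*)|^2$ and its gradient vanish at $w_j^*$, while $\Delta u_j(w_j^*)=2|\nabla\phi(w_j^*)|^2$. Hence, uniformly in $j$,
$$P_{-t}u_j(w_j^*)=-t|\nabla\phi(w_j^*)|^2+O(t^2),\qquad|\nabla P_{-t}u_j(w_j^*)|\le Ct.$$
Use (12), (13) and (11), with $r=2k$ and $G\le C\varepsilon$. They give
$$\operatorname{av}\ell(z_j/s,\phi(w_j^*))\le-\frac{\varepsilon\mu}8+C\big(\varepsilon^2+\sqrt\vartheta+a_2^2\vartheta+a_2\varepsilon\sqrt\vartheta\big)\le-\frac{\varepsilon\mu}8+C\varepsilon^2.$$
This scale is therefore rejected if $\mu\ge C_1\varepsilon$, for a suitable constant $C_1$.

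If instead $\mu<C_1\varepsilon$, take a larger $\lambda$. By (14) and (10) with $r=2k$,
$$\operatorname{av}e^{-|z_j|^2/(2s^2)}\ge\frac{1-\mu}{2-t}-Ca_2\sqrt\vartheta\ge\frac12+\Big(\frac\lambda4-C_1-C\Big)\varepsilon.$$
For a large constant $\lambda$, this scale is rejected.

In either case, some grid point with $s^2\le1+C\varepsilon$ is rejected with probability at least $1-e^{-2k}$. Together with Steps 3, 5 and 6, this gives $1-\varepsilon\le\hat\sigma^2\le1+C\varepsilon$ with probability at least $1-Ce^{-k}$. ∎

## Appendix D: Proof of Lemma 2

**1) Gaussian approximation.** The covariance of $\zeta_j$ differs from $\tau^2I_2$ by a matrix of norm
$$d_j=\Big|N^{-1}\sum_tb_t^2e^{2i\alpha_jt}\Big|.$$
The numbers $2\alpha_j$ are distinct Fourier frequencies of length $N$. Parseval's identity gives $\sum_jd_j^2\le\kappa$.

Replacing the signs one at a time by standard Gaussians changes $\mathbb Ef_j(\zeta_j)$ by at most $CL_jJ^{-3/2}\sum_t|b_t|^3\le CL_jN^{-1/2}$. Replacing the resulting Gaussian covariance by $\tau^2I_2$ costs at most $CL_jd_j$. The same argument applies to each component of $\nabla f_j$. Cauchy–Schwarz therefore gives
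$$|\mathbb EZ|\le CL/\sqrt N,\tag{20}$$
and, when all $L_j\le1$,
$$\Big(\sum_j|\mathbb E\nabla f_j(\zeta_j)|^2\Big)^{1/2}\le G\sqrt J+C.\tag{21}$$

**2) First differences.** Define
$$W=U^\top(\nabla f_j(\zeta_j))_{j\le J}\in\mathbb R^N,\qquad S=|b\circ W|.$$
Flipping sign $t$ moves each $\zeta_j$ by a vector of length $2|b_t|/\sqrt J$. Taylor's formula gives
$$|Z-Z^{(t)}|\le\frac2J\big(|b_tW_t|+Lb_t^2\big).$$
Applying Fact 1 to $Z$ and to $-Z$ yields
$$\|Z-\mathbb EZ\|_{L^r}\le\frac{C\sqrt r}N\big(\|S\|_{L^r}+L\sqrt N\big).\tag{22}$$
Since $S\le aL\sqrt J$, inequality (10) follows from (20), (22) and Markov's inequality.

**3) Second differences.** Assume that all $L_j\le1$. The symmetric matrix $H=U^\top\operatorname{diag}(\nabla^2f_j(\zeta_j))\,U$ has norm at most one. Taylor's formula gives
$$W-W^{(t)}=2\rho_tb_tHe_t+R_t,\qquad|R_t|\le2b_t^2/\sqrt J.$$
In particular, $\sum_t|R_t|^2\le C$.

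Choose a unit vector $y$ with $S=\langle y,b\circ W\rangle$. Then
$$\sum_t(S-S^{(t)})_+^2\le\sum_t\langle b\circ y,W-W^{(t)}\rangle^2\le8a^2|H(b\circ y)|^2+Ca^2\le Ca^4.$$
Fact 1 gives $\|S\|_{L^r}\le\mathbb ES+Ca^2\sqrt r$.

It remains to bound $\mathbb ES$. Every row of $H$ has norm at most one, and $2b_s^2b_t^2\le b_s^4+b_t^4$. The Efron–Stein inequality thus gives
$$\mathbb E|b\circ(W-\mathbb EW)|^2\le C\,\mathbb E\sum_{s,t}b_s^2H_{st}^2b_t^2+Ca^2\le C\sum_tb_t^4+Ca^2\le C(N+a^2).$$
By (21), $|b\circ\mathbb EW|\le a(G\sqrt J+C)$. Consequently,
$$\|S\|_{L^r}\le C\big(\sqrt N+a^2\sqrt r+aG\sqrt N\big).$$
Substituting this into (22), and using (20) and Markov's inequality, proves (11). ∎
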